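# Memory Cost of One-Way Communication in Exact Quantized Gossip Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai and Ishii obtained a quantized gossip averaging algorithm with one-bit surpluses by allowing a receiver to send a surplus back. We determine how much memory is needed when nothing can be sent back. The setting is that of $n$ anonymous nodes on strongly connected digraphs, with initial states in a fixed range of at least three integers, nonnegative surpluses, almost sure convergence, and memory counted in the worst case. If the sum of states and surpluses must be conserved at all times, the optimal memory is $\log n+O(1)$ bits per node when $n$ is unknown, and $\Theta(\log\log n)$ bits when $n$ is known. If the sum need only be restored eventually, these become $\log\log n+O(1)$ and $\Theta(\log\log\log n)$ bits, and one-bit surpluses suffice. The algorithms for known $n$ are randomized. All lower bounds hold for randomized algorithms on complete digraphs.

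## I. INTRODUCTION

In the quantized *averaging* problem, each node of a network holds an integer, and local exchanges must bring every node to the floor or the ceiling of the initial average. When the integers count tasks or units of a resource, their total must also come out right. With bidirectional exchanges this takes no memory beyond the states themselves [3]. With one-way exchanges, a sender must give something up without knowing whether the receiver has room for it.

Cai and Ishii [2] addressed this difficulty with *surplus* variables, which keep the sum of states and surpluses invariant. Their algorithm works on all strongly connected digraphs, but it lets surpluses accumulate and uses a threshold chosen according to $n$. In [1] they reduced each surplus to one bit, and proved a mean convergence time of $O(n^3)$ on complete digraphs. The price was that a receiver may return a surplus along the opposite edge, and they remarked that accumulation is required on general digraphs. This suggests a question: how much memory is the return of a surplus worth?

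We show that the answer depends on *when* the invariant has to hold. For anonymous nodes, a fixed range of at least three initial values, and almost sure convergence, the optimal worst-case number of bits per node is as follows.

| Sum of states and surpluses is correct | $n$ unknown | $n$ known |
|---|---|---|
| at all times (Theorem 1) | $\log n+O(1)$ | $\Theta(\log\log n)$ |
| from some time on (Theorem 2) | $\log\log n+O(1)$ | $\Theta(\log\log\log n)$ |

The first entry makes the remark of [1] precise. The second row shows that accumulation can be avoided altogether if surplus may be lost and later recomputed. The algorithm for unknown $n$ in that row is deterministic, and on complete digraphs with uniform activation its mean convergence time is $O(n^2\log n)$. The algorithms for known $n$ use private random choices, and we claim no time bound for them.

Our work is related to [4]–[7]. The algorithm of [4] merges masses until one node holds the whole sum, and so uses order $\log n$ bits. In the theory of population protocols, one-way gossip is called *immediate transmission*. It cannot compute majority with constant memory [5], but it can simulate bidirectional protocols with an overhead of order $\log n$ bits [6]. We know of no smaller upper bound in this model; our algorithms give $\log\log n+O(1)$ bits for majority, and $O(\log\log\log n)$ bits when $n$ is known. The $\log\log n$ lower bound for unknown $n$ is what one expects from combining [5] with a doubling argument as in [7]. Neither argument rules out constant memory when the algorithm may depend on $n$.

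Several of our tools are borrowed. Simulating bidirectional exchanges by a single token goes back to [5], and our ranks follow the union-by-rank rule. Lower bounds based on a buffer of nodes and on formal sums of transitions appear in [8], [9]; the former also uses Rackoff's bound [10]. Those proofs enlarge the population. Ours must keep it fixed, and does so by applying Rackoff's bound backward in time. Our counter is a variant of those of Lipton [11] and of Mayr and Meyer [12]. Czerner [13] made such counters tolerate corrupted registers in bidirectional protocols by explicit error checks; we use reversibility for this purpose. A memory threshold of order $\log\log\log n$ also occurs in [14], for the different problem of reaching consensus with linearly many messages.

### A. Setup and Organization

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected digraph with $n\ge2$ nodes and no selfloops. At each time $k$ one edge $(j,i)$ is activated, independently of the past, each edge having a fixed positive probability. Node $j$ is the sender and node $i$ the receiver. Logarithms are to base 2.

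*Assumption* 1. The initial states $x_i(0)$ lie in $\{0,\dots,M\}$, where $M\ge2$ is fixed. Implied constants may depend on $M$.

The entire memory content of a node is called its *label*. An algorithm specifies a set $Q$ of labels and an initial label $\iota(v)$ for each initial state $v$. Each label $a$ determines a state $x(a)\in\mathbb Z$ and a surplus $s(a)\in\mathbb Z_+$, with $x(\iota(v))=v$ and $s(\iota(v))=0$.

*Assumption* 2. All nodes run the same algorithm, without node or edge identifiers, and communication is *one-way*. The sender computes a message and its new label from its own label. The receiver computes its new label from its own label and the message. Both may make private random choices among finitely many outcomes.

A *transition* $(a,b)\to(a',b')$ is an outcome of positive probability, with the sender written first. By Assumption 2,

$$(a,b)\to(a',b')\quad\Longrightarrow\quad\text{for every } c \text{ there is } c' \text{ with } (a,c)\to(a',c').\tag{1}$$

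Let $Q_n$ be the set of labels that can occur on the complete digraph with $n$ nodes, over all initial states. It contains the labels that can occur on any other digraph of that size. The *memory* of the algorithm is $\log|Q_n|$.

We say that $n$ is *unknown* if one algorithm must serve all sizes, and *known* if the algorithm may depend on $n$. In the latter case we may assume $Q=Q_n$. Indeed, receiver updates that leave $Q_n$ never occur at size $n$, and can be redefined to keep the label.

The invariant of [1], [2] is

$$(x(k)+s(k))^T\mathbf 1=x(0)^T\mathbf 1.\tag{2}$$

An algorithm is *exact* if, for every such digraph and every $x(0)$, with probability one the following holds for all large $k$: (2) is satisfied, and every $x_i(k)$ is the floor or the ceiling of $x(0)^T\mathbf 1/n$. It is *conservative* if moreover (2) holds for all $k$. In all our algorithms, $x(k)$ in fact becomes constant and $s(k)$ becomes zero.

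Section II treats conservative algorithms. Section III constructs exact algorithms, and Section IV proves the matching lower bounds. Section V concludes the paper.

## II. MEMORY OF CONSERVATIVE ALGORITHMS

### A. Problem Formulation

*Problem* 1. Under Assumptions 1 and 2, find the least memory of a conservative algorithm.

*Theorem* 1. Under Assumptions 1 and 2, the least memory of a conservative algorithm is

(i) $\log n+O(1)$ if $n$ is unknown;

(ii) between $\log\log n-O(1)$ and $4\log\log n+O(1)$ if $n$ is known.

The lower bounds require correctness only on complete digraphs. The algorithm for (i) is deterministic. The one for (ii) is randomized and depends on $n$ only through $\lfloor\log n\rfloor$.

### B. Preliminaries on Tokens and Labels

A *token* is a record that its holder hands to the receiver whenever the holder is the sender. By strong connectivity, almost surely a token that is never destroyed visits every node infinitely often, and two such tokens meet. We also use the standard fact that a finite Markov chain almost surely hits any set that always remains reachable.

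A *carrier* is a token with a bit $\sigma$, which is its holder's surplus, and an integer $h$. Nodes without a carrier have zero surplus. A carrier is *fresh* if $(\sigma,h)=(0,M)$. On arrival at node $i$ it applies the one rule below whose condition holds, if any.

**(C1)** If $\sigma=0$ and $x_i\ge h+2$, decrease $x_i$ by one and set $\sigma:=1$.

**(C2)** If $\sigma=0$ and $x_i\le h+1$, set $h:=\min\{h,x_i\}$.

**(C3)** If $\sigma=1$ and $x_i\le h$, increase $x_i$ by one and become fresh.

*Lemma* 1. Suppose that at some time a carrier is fresh and the states have average at most $M$. Suppose that afterwards it visits every node infinitely often, and nothing else changes the states. Then eventually $x$ is constant with its original sum, $\max x_i-\min x_i\le1$, $\sigma=0$, and $h=\min x_i$.

*Proof.* Some node always has $x_i\le h$, and (C1) does not alter such a node. Hence each (C1) is followed by a (C3). Together they preserve $\sum x_i$ and lower $\sum x_i^2$ by at least 2, so they occur finitely often. Afterwards $h$ decreases to $\min x_i$. Since (C1) no longer applies, $\max x_i\le h+1$. ■

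Next we introduce *ranked tokens*. Each node $i$ starts with one token and a rank $r_i=0$. When $j$ hands a token to $i$, there are three cases.

**(R1)** If $r_j<r_i$, the token is destroyed.

**(R2)** If $r_j>r_i$, node $i$ destroys its own token, if any, sets $r_i:=r_j$, and accepts the arriving token.

**(R3)** If $r_j=r_i$ and $i$ has no token, it accepts the arriving one. If it has one, both are destroyed, $r_i$ increases by one, and a new token is born at $i$.

The rank of a token is that of its holder; it is constant during the token's life.

*Lemma* 2. No rank exceeds $\log n$. Almost surely, exactly one token ever has the largest rank $r^*$ that occurs. This *top token* is never destroyed, and a node acquires rank $r^*$ only at its birth or on its arrival.

*Proof.* Each birth at rank $r+1$ uses up two tokens of rank $r$, so at most $n/2^r$ tokens ever have rank $r$. Destroying a token of rank $r^*$ would require or create a higher rank. Two such tokens would therefore meet and produce rank $r^*+1$. The last claim follows from (R2) and (R3). ■

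Finally, note that $Q_m$ is defined for every $m\ge1$, whether or not the algorithm is correct at size $m$, and that $Q_m\subseteq Q_{m+1}$.

*Lemma* 3. If $Q_m=Q_{2m}$, then $Q_m$ contains every label that can occur at any size. In particular, if $|Q|=q$, every such label lies in $Q_{2^q}$.

*Proof.* Any two labels of $Q_m$ can be produced in disjoint groups of $m$ nodes and then made to interact. So if $Q_m=Q_{2m}$, this set is closed under transitions. The chain $Q_1\subseteq Q_2\subseteq Q_4\subseteq\cdots$ cannot increase strictly $q$ times. ■

### C. Analysis of Memory

*Proof of Theorem 1: lower bounds.* Put $w=x+s$. Call a label $a$ *giving* if some transition $(a,b)\to(a',b')$ has $w(a')\ne w(a)$.

If the algorithm is conservative at size $n$, then $Q_n$ contains a giving label. Otherwise (2) would keep every $w_i$ constant. From $x(0)=[0\ 2\ 1\cdots1]^T$, the first node could then never reach state 1, since $s_1\ge0$.

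Now suppose that $Q_m$ contains a giving label $a$. Among $n$ nodes set one aside, and produce $a$ in each of $\lfloor(n-1)/m\rfloor$ disjoint groups. By (1), each copy of $a$ can send to the node set aside and turn into $a'$. By (2), each message changes that node's value of $w$ by the same nonzero amount. Hence

$$|Q_n|\ge\lfloor(n-1)/m\rfloor+1\ge n/m.$$

For unknown $n$ we may take $m=2$, which gives $|Q_n|\ge n/2$. For known $n$ and $|Q|=q$, Lemma 3 allows $m=2^q$. Then $q2^q\ge n$, so $q\ge\frac12\log n$.

*Upper bound in (i).* Each node starts with a fresh carrier. When two carriers collide at $i$, both bits are added to $x_i$ and one fresh carrier replaces them. Thus (2) always holds. States remain nonnegative, hence at most $nM$, and $0\le h\le M$. So there are $O(n)$ labels. Lemma 1 applies after the last collision.

*Upper bound in (ii).* Let $\nu=\lfloor\log n\rfloor$. The nodes start with ranked tokens and no carriers. Every node and every ranked token has a pocket, initially empty, for one coin of value in $\{1,2,4,\dots,2^\nu\}$. Whenever a node's rank rises, the content of its pocket is replaced by a coin of value 1.

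An accepted token chooses at random among the applicable moves:

- do nothing;
- exchange pocket contents with the node;
- merge its coin with the node's coin, if they have the same value below $2^\nu$;
- spend a coin of value $2^\nu$ to create a fresh carrier at the node.

Carriers move and collide as in (i), regardless of ranks. A carrier arriving together with a ranked token is processed first. Creating a carrier where one is present counts as a collision.

Coins of different ranks never mix, and the value issued at each rank is at most $n<2^{\nu+1}$. So at most $\nu$ carriers are ever created, and states stay in $[0,M+1+2\nu]$. A rank, two pockets and a state give $O(\log^4n)$ labels, and (2) always holds.

Once the top token has visited all nodes, coins of total value $n\ge2^\nu$ have been issued at its rank, and none has been lost. Until a coin of value $2^\nu$ appears, two coins have equal value, and the token can merge them. So almost surely some carrier is created. After the last creation or collision there is exactly one carrier, fresh at that moment, and Lemma 1 applies. ■

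## III. EXACT ALGORITHMS WITH ONE-BIT SURPLUSES

### A. Problem Formulation

We now allow (2) to fail temporarily.

*Problem* 2. Under Assumptions 1 and 2, find the least memory of an exact algorithm.

*Theorem* 2. Under Assumptions 1 and 2, the least memory of an exact algorithm is

(i) $\log\log n+O(1)$ if $n$ is unknown;

(ii) between $(1-o(1))\log\log\log n$ and $11\log\log\log n+O(1)$ if $n$ is known.

The lower bounds require correctness only on complete digraphs. Both algorithms keep $x_i\in\{0,\dots,M\}$ and $s_i\in\{0,1\}$. The algorithm for (i) is deterministic. The one for (ii) is randomized and depends on $n$ only through $\lfloor\log n\rfloor$.

*Remark* 1. The lower bounds fail if (2) is dropped entirely. Run the algorithm of Theorem 1(i) on $y(0)=3x(0)$, with $3M$ in place of $M$, but discard the bits at collisions. Fewer than $2n$ units are lost, so $\lceil y_i/3\rceil$ ends at the floor or the ceiling of the true average. This uses constant memory.

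### B. Algorithm for Unknown $n$

Each node keeps a copy of $x_i(0)$. The nodes use ranked tokens, and each token is also a carrier, fresh initially and at birth. Whenever the rank of node $i$ rises, the node resets $x_i:=x_i(0)$. An accepted token then applies (C1)–(C3). The bit of a destroyed token is lost.

*Proposition* 1. This algorithm is exact and has $O(\log n)$ labels. On the complete digraph with uniform edge activation, the mean time until $(x,s)$ takes its final value is $O(n^2\log n)$.

*Proof.* States stay in $[0,M]$, because (C1) needs $x_i\ge2$ and leaves $h\le M-2$. Lemma 2 then bounds the number of labels.

Define $\hat x_i=x_i$ if $r_i=r^*$, and $\hat x_i=x_i(0)$ otherwise. At the birth of the top token, $\hat x=x(0)$. Any other token that reaches a node of rank $r^*$ is destroyed without effect. Hence $\hat x$ changes only through the top token's use of (C1)–(C3), and Lemma 1 applies to $\hat x$. Once the top token has visited every node, $x=\hat x$ and no other token is left. The time bound is proved in the Appendix. ■

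### C. Preliminaries on Reversible Counters

The ranks served to guarantee that the last reset reaches every node. When $n$ is known we obtain this guarantee by counting, with a counter spread over the network.

A *word* is a multiset of symbols, written as a product. A *rule* $u\leftrightarrow v$ replaces a subword $u$ by $v$ (forward) or $v$ by $u$ (backward). A *$B$-counter* consists of two distinguished symbols $S,F$, a set of rules of which one is called the *tick*, and a set of *legal* words, each with an integer *position*. It must satisfy the following.

**(P1)** The words $S$ and $F$ are legal, with positions $0$ and $B$. No other legal word contains $S$ or $F$.

**(P2)** Every rule, in either direction, takes legal words to legal words. The tick changes the position by $+1$ forward and $-1$ backward. The other rules preserve it.

**(P3)** $F$ can be derived from $S$ without backward ticks, through words of length at most $3B$.

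*Lemma* 4. For every $\mu\ge1$ there is a $2^\mu$-counter with $O(\log(2\mu))$ symbols, whose rules have at most five symbols on each side.

The proof is in the Appendix.

### D. Algorithm for Known $n$

Let $B=2^{\lfloor\log n\rfloor+1}$, so that $n<B\le2n$, and take the $B$-counter of Lemma 4. There are two obstacles. Earlier tokens leave stray symbols, which the last token cannot tell from its own. Also, the counter counts to $B$, whereas $n$ nodes must be reset. Reversibility will remove the first obstacle. For the second, the token guesses how to pad the $n$ nodes to $B$ objects, and then tries forever to refute its guess.

Node $i$ keeps $x_i(0)$, $x_i$, a store for up to six symbols, and one or two *beads*, each marked or unmarked. A token has a store for up to five symbols. It is *idle* or *running*, and it is in *sweep* mode or *check* mode. In check mode it is also a carrier; on leaving check mode it discards $\sigma$ and $h$.

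Initially each node has an empty store, one unmarked bead, and an idle token in sweep mode with an empty store. Two colliding tokens are replaced by one token of this initial form.

On an arrival at $i$ without collision, a token in sweep mode resets $x_i:=x_i(0)$, and a token in check mode applies (C1)–(C3). The token then does nothing or makes one of the following moves. Every applicable choice that respects the store sizes has positive probability.

**(M1)** Transfer a symbol between the token and the node.

**(M2)** If idle, unmark a bead of the node. If idle in sweep mode, it may instead add or remove the node's second bead.

**(M3)** If idle, erase a symbol from the token and enter sweep mode.

**(M4)** If idle, add $S$ to the token and start running. If running, erase an $S$ from the token and become idle (*abort*).

**(M5)** If running, apply a rule to the token's store, in either direction. A forward tick must also mark an unmarked bead of the node. A backward tick must unmark a marked one.

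**(M6)** If running, erase an $F$ from the token and become idle in the other mode (*success*). From sweep mode, the token becomes a fresh carrier. From check mode, the move is allowed only if the node has an unmarked bead.

*Proposition* 2. This algorithm is exact and has $O((\log\log n)^{11})$ labels.

*Proof.* States stay in $[0,M]$ as before. A label thus consists of at most eleven symbols and $O(1)$ further bits, which gives the count.

After the last collision there is one token, idle in sweep mode. Stores, beads and states may be arbitrary. Let $W$ be the word formed by all stores together, and let $N$ be the number of beads. The available moves do not depend on $x$, $\sigma$ or $h$. Since the token can travel without making moves, every finite sequence of applicable moves, at any nodes, has positive probability.

A *run* is a period during which the token is running. Inside a run only (M1) and (M5) occur, and each can be undone. Hence it is always possible to abort.

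*Step 1: removal of stray symbols.* We claim that a completed run has $W$ empty before it if and only if $W$ is empty after it. If $W$ is empty before, the run starts from the word $S$, so all its words are legal by (P2). Its last word contains $S$ or $F$, so by (P1) it is that symbol alone. Conversely, if $W$ is empty after, the last word was $S$ or $F$. Applying (P2) backward, all words of the run were legal. The first word contains $S$, so it equals $S$. This proves the claim.

The token can always abort and then erase all symbols by (M1) and (M3). So almost surely there is a first time $k_0$, at or after the last collision, at which it is idle and $W$ is empty. By the claim, $k_0$ is not the end of a run. It is therefore the time of the last collision or of a move (M3), and in both cases the mode is sweep. From $k_0$ on, $W$ is empty whenever the token is idle, and (M3) never applies.

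*Step 2: finding the padding.* After $k_0$ every run starts from the word $S$. By (P1) and (P2), a successful run raises the number of marked beads by exactly $B$. Hence success requires $N\ge B$ in sweep mode and $N\ge B+1$ in check mode. Conversely, under these conditions success is possible: abort if running, unmark all beads, and follow (P3). The words fit into the stores of the nodes because $3B\le6n$.

The number $N$ changes only when the token is idle in sweep mode. Thus $N\ge B$ whenever the token is in check mode after $k_0$. If $N>B$, it can return to sweep mode. In sweep mode it can set $N=B$, since $n<B\le2n$, and then succeed. So almost surely it enters check mode with $N=B$, and it then stays in that mode forever.

*Step 3: averaging.* During the last sweep run the number of marked beads rose by $B=N$. Every bead was therefore marked during that run, so every node was visited and reset. The token thus became a fresh carrier with $x=x(0)$, and Lemma 1 applies. ■

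## IV. LOWER BOUNDS FOR EXACT ALGORITHMS

### A. Preliminaries on Reachability

Let $|Q|=q$, and let $\theta\le q^4$ be the number of transitions. On a complete digraph, a *configuration* is the vector $c\in\mathbb Z_+^Q$ that counts the nodes with each label. Write $c\Rightarrow c'$ if $c'$ is reachable from $c$, and let $e_a$ be the unit vector of label $a$. A transition $\tau:(a,b)\to(a',b')$ has *effect* $\Delta_\tau=e_{a'}+e_{b'}-e_a-e_b$. Put

$$H=2\theta+2,\qquad \ell=H^{(q+1)!},\qquad d=q!.$$

The first lemma is a form of Rackoff's bound [10]; its proof is recalled in the Appendix. It does not use (1), so it also holds for the reversed transitions.

*Lemma* 5. Let $0\le g\le H\mathbf 1$. If some configuration $c'\ge g$ is reachable from $c$, then one is reachable by at most $\ell$ transitions.

*Lemma* 6. If $c,c'\ge H\mathbf 1$ and $c'=c+\sum_\tau t_\tau\Delta_\tau$ with all $t_\tau\in\mathbb Z_+$, then $c\Rightarrow c'$.

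*Proof.* Let $\lambda$ increase from 0 to 1, and apply $\tau$ whenever $\lfloor\lambda t_\tau\rfloor$ increases, breaking ties arbitrarily. The number of applications of $\tau$ stays within 1 of $\lambda t_\tau$. So every coordinate stays within $2\theta$ of that of $(1-\lambda)c+\lambda c'$, and is at least 2. Hence every transition is applicable when needed. ■

The next lemma is the only place in this section where one-way communication is used.

*Lemma* 7. If a node passes from label $a$ to label $b$ in some execution, then $d(e_b-e_a)=\sum_\tau u_\tau\Delta_\tau$ for integers $u_\tau$ with $\sum|u_\tau|\le2qd$.

*Proof.* Consider a transition $\tau:(y,z)\to(y',z')$. By (1) there are transitions $(y,z_t)\to(y',z_{t+1})$ for $t\ge0$, with $z_0=z$. Two of $z_0,\dots,z_q$ coincide, at some distance $p\le q$. The $p$ effects between them add up to $p(e_{y'}-e_y)$. As $p$ divides $d$, the vector $d(e_{y'}-e_y)$ is a sum of $d$ effects. Consequently

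$$d(e_{z'}-e_z)=d\Delta_\tau-d(e_{y'}-e_y)$$

is a signed sum of $2d$ effects. Now erase loops from the node's sequence of labels, and add these identities over the fewer than $q$ remaining steps. ■

### B. Proof for the Case of Known $n$

*Proposition* 3. Let Assumptions 1 and 2 hold. If an algorithm with $q$ labels is exact on the complete digraph with $n$ nodes, then $\log\log n=O(q\log q)$.

We take a correct execution and keep only a short final segment of it. We then reach the start of that segment, slightly shifted, from an initial state with a smaller sum.

*Proof.* Use only the initial states $0,1,2$, and delete the labels that cannot be produced from them at any size. This does not increase $q$. Put $U=\ell+4qd$ and $J=H+2\theta U$. It suffices to refute

$$\lfloor n/3\rfloor\ge q2^qJ+d,\tag{3}$$

because the logarithm of the right side is $O((q+1)!\log q)$. Assume (3). Call a configuration *settled* if all labels in all configurations reachable from it have state 1.

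*Step 1: a correct execution.* Let $c_0$ have $\lfloor n/3\rfloor$ nodes with initial state 0, equally many with 2, and the rest with 1. The average is 1. By Lemma 3 and (3), disjoint groups of nodes can produce $J$ copies of every label, while $d$ further nodes with initial state 2 remain untouched. Call the result $c_1$.

Apply every transition $U$ times, which is possible by the choice of $J$. Then continue to a recurrent configuration $c_2$ of the finite Markov chain. By exactness $c_2$ is settled. We have

$$c_2=c_1+\sum_\tau t_\tau\Delta_\tau,\qquad t_\tau\ge U.$$

*Step 2: a short final segment.* The reversed transitions lead from $c_2$ to $c_1\ge H\mathbf 1$. By Lemma 5 there are a configuration $c_3\ge H\mathbf 1$ and a sequence $\rho$ of at most $\ell$ transitions leading from $c_3$ to $c_2$. Let $t'_\tau\le\ell$ count the occurrences of $\tau$ in $\rho$.

*Step 3: changing the initial state.* At the end of the execution of Step 1, let $a$ be a most frequent label among the nodes that started with 2. Let $b$ be one among those that started with 0. Then

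$$c_2(a),\,c_2(b)\ge\lfloor n/3\rfloor/q\ge J\ge H+2\ell+d.\tag{4}$$

Put $v=d(e_{\iota(0)}-e_{\iota(2)})$ and $\delta=d(e_b-e_a)$. The initial configuration $c_0+v$ has $n$ nodes and state sum $n-2d$. Since $d$ nodes were left untouched, $c_0+v\Rightarrow c_1+v$, and $c_1+v\ge H\mathbf 1$.

By Lemma 7, applied to $\iota(0),b$ and to $\iota(2),a$, we have $\delta-v=\sum u_\tau\Delta_\tau$ with $|u_\tau|\le4qd$. Therefore

$$c_3+\delta=(c_1+v)+\sum_\tau(t_\tau-t'_\tau+u_\tau)\Delta_\tau,$$

and all coefficients are nonnegative by the choice of $U$.

By (4), coordinate $a$ is at least $H+d$ all along $\rho$. It is the only coordinate that $\delta$ can lower. So $c_3+\delta\ge H\mathbf 1$, and $\rho$ is applicable from $c_3+\delta$. With Lemma 6 we obtain

$$c_0+v\ \Rightarrow\ c_1+v\ \Rightarrow\ c_3+\delta\ \Rightarrow\ c_2+\delta.$$

*Step 4: the contradiction.* Suppose that a label $z$ with $x(z)\ne1$ can be produced from $c_2+\delta$. By Lemma 5 this takes at most $\ell$ transitions. The configurations $c_2$ and $c_2+\delta$ differ only at $a$ and $b$, so by (4) the same transitions are applicable from $c_2$. Since $x(a)=x(b)=1$, we have $z\ne a,b$, and these transitions again produce $z$. This is impossible, so $c_2+\delta$ is settled.

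Thus, from an initial sum of $n-2d$, with positive probability all states eventually equal 1 forever. Surpluses being nonnegative, (2) then fails forever. This contradicts exactness. ■

Proposition 3 gives $\log q\ge(1-o(1))\log\log\log n$. Together with Proposition 2, this proves Theorem 2(ii).

### C. Proof for the Case of Unknown $n$

We may assume that $Q_n$ is finite. Suppose that $Q_m=Q_{2m}$ for some $m\le n/2$. By Lemma 3 the algorithm then uses one finite set of labels at all sizes, contrary to Proposition 3. Hence the inclusions

$$Q_1\subset Q_2\subset Q_4\subset\cdots\subset Q_{2^{\lfloor\log n\rfloor}}$$

are strict, and $|Q_n|>\log n$. Together with Proposition 1, this completes the proof of Theorem 2. ■

The same bounds hold for a problem that does not mention surpluses.

*Corollary* 1. Under Assumptions 1 and 2, the memory bounds (i) and (ii) of Theorem 2 also hold for the task of making every node, almost surely, eventually output $L=\lfloor x(0)^T\mathbf 1/n\rfloor$.

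*Proof.* For the upper bounds, let each node output the value $h$ of the last carrier it held. By Lemma 1 this is eventually $\min x_i=L$. For the lower bounds, read $x(a)$ as the output of label $a$ throughout this section. In Step 4 all nodes then output 1 forever, although $L=0$. ■

For initial states in $\{0,2\}$, we have $L\ge1$ exactly when at least half of the nodes start with 2. This gives the upper bounds for majority stated in Section I.

## V. CONCLUSIONS

We have determined the worst-case memory that anonymous one-way gossip needs to average integers from a fixed range and obtain the correct total. For unknown $n$ the bounds match up to an additive constant, and for known $n$ up to a constant factor. Knowing $n$ saves one logarithm, and allowing the invariant to fail temporarily saves another.

The leading constants for known $n$ remain open. It is also open whether $O(\log\log\log n)$ bits are compatible with polynomial mean convergence time, even on complete digraphs.

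## APPENDIX

*Proof of Lemma 4.* The single rule $S\leftrightarrow F$, taken as the tick, gives a 1-counter. Suppose we have a $B$-counter with distinguished symbols $S',F'$ and tick $u\leftrightarrow v$, where $u,v$ have length at most three. We build a $2B$-counter and, for $B\ge2$, a $B^2$-counter. Each has at most ten new symbols and again a tick with sides of length at most three. Following the binary expansion of $\mu$ then proves the lemma. Below, $w$ is an old legal word and $p$ is its position.

*Doubling.* Keep all old rules, including the tick, and add

$$S\leftrightarrow A_1S',\qquad A_1F'\leftrightarrow A_2S',\qquad A_2F'\leftrightarrow F.$$

The legal words are $S$, $F$, the words $A_1w$ with position $p$, and the words $A_2w$ with position $B+p$. Properties (P1)–(P3) follow from the old ones.

*Squaring.* Keep the old rules except the tick. Add the rules

$$A_1u\leftrightarrow A_1v\alpha,\qquad A_2u\leftrightarrow A_2v\beta,\qquad A_3u\bar\beta\leftrightarrow A_3v,\qquad A_4u\bar\alpha\leftrightarrow A_4v,\tag{5}$$

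the rules

$$\begin{aligned}&S\leftrightarrow A_1S',&&A_1F'\alpha\leftrightarrow A_2S',&&A_2F'\leftrightarrow A_3S',\\&A_3F'\leftrightarrow A_1F'\bar\alpha,&&A_1F'\leftrightarrow A_4S',&&A_4F'\leftrightarrow F,\end{aligned}\tag{6}$$

and the new tick $A_2F'\beta\leftrightarrow A_2F'\bar\beta$. The legal words are $S$, $F$, and the following, for all integers $i,j$ that make the exponents nonnegative.

| Type | Word | Position |
|---|---|---|
| 1 | $A_1w\,\alpha^{p-i}\bar\alpha^{i}$ | $iB$ |
| 2 | $A_2w\,\alpha^{B-1-i}\bar\alpha^{i}\beta^{p-j}\bar\beta^{j}$ | $iB+j$ |
| 3 | $A_3w\,\alpha^{B-1-i}\bar\alpha^{i}\beta^{B-j}\bar\beta^{j-p}$ | $iB+j$ |
| 4 | $A_4w\,\alpha^{B-i}\bar\alpha^{i-p}$ | $iB$ |

Property (P1) is clear. For (P2), the retained rules change only $w$ and preserve $p$. The rules (5) change $p$ by one and preserve $i$ and $j$. The new tick changes $j$ by one.

When a rule of (6) applies, in either direction, to a word in the table, the old (P1) forces $w=S'$, $p=0$ or $w=F'$, $p=B$. The six rules therefore connect exactly the following words, in order:

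1. $S$ and type 1 with $p=0$, where necessarily $i=0$;
2. type 1 with $p=B$, $i<B$, and type 2 with $p=0$ and the same $i$, where necessarily $j=0$;
3. type 2 with $p=B$ and type 3 with $p=0$, with the same $i,j$;
4. type 3 with $p=B$, where necessarily $j=B$, and type 1 with $p=B$ and $i+1$ in place of $i$;
5. type 1 with $p=B$ and type 4 with $p=0$, with the same $i$;
6. type 4 with $p=B$, where necessarily $i=B$, and $F$.

In each case the two positions agree, which proves (P2).

For (P3), use the old derivation, with (5) in place of its ticks, to pass from $S$ to $A_1F'\alpha^B$. Then repeat $B$ times

$$A_1F'\alpha\to A_2S'\to A_2F'\beta^B\to A_2F'\bar\beta^B\to A_3S'\bar\beta^B\to A_3F'\to A_1F'\bar\alpha.$$

Finish with $A_1F'\bar\alpha^B\to A_4S'\bar\alpha^B\to A_4F'\to F$. All words have length at most $5B+1\le3B^2$. ∎

*Proof of Lemma 5.* For $I\subseteq Q$, call a sequence of transitions an *$I$-cover* from $c$ if, looking only at the coordinates in $I$, it is applicable from $c$ and ends at or above $g$. Put

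$$\ell_0=0,\qquad z_i=H+2\ell_i,\qquad \ell_i=z_{i-1}^{\,i}+\ell_{i-1}.$$

We show by induction on $i=|I|$ that, from any $c$, a shortest $I$-cover has length at most $\ell_i$. This is trivial for $i=0$.

A shortest $I$-cover repeats no vector of $I$-coordinates. So within $z_{i-1}^{\,i}$ steps, either it ends or some coordinate $a\in I$ is at least $z_{i-1}$. In the second case, replace the remainder by an $(I\setminus\{a\})$-cover of length at most $\ell_{i-1}$. Coordinate $a$ then stays at least $H$, so the result is an $I$-cover. This completes the induction.

Finally, $z_i=z_{i-1}+2z_{i-1}^{\,i}\le z_{i-1}^{\,i+1}$ because $H\ge3$. Hence $\ell_q\le z_q\le H^{(q+1)!}$. ∎

*Proof of the time bound in Proposition 1.* While $z$ tokens remain, their number drops with probability at least $z(z-1)/(n(n-1))$ per step. So only the top token is left after mean time less than $n^2$. It moves with probability $1/n$ per step, to a uniformly chosen other node, and visits all nodes in $O(n\log n)$ moves on average. It remains to show that $\hat x$ reaches its final value in $O(n\log n)$ moves on average.

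A *round* starts with a fresh carrier and ends with (C3). Unless $\hat x$ is already final, the round in progress ends within $O(n)$ moves on average. At the start of a round put

$$\Phi=\tfrac12\sum_i(\hat x_i-L)(\hat x_i-L-1),\qquad L=\lfloor x(0)^T\mathbf 1/n\rfloor.$$

This is a nonnegative integer of size $O(n)$. It decreases in each completed round, and $\hat x$ is final when it vanishes.

Suppose $\Phi>0$. Then $\Omega(\Phi)$ nodes lie at or below $L-1$, or $\Omega(\Phi)$ nodes lie at or above $L+2$. The average is in $[L,L+1)$ and the range is bounded. Hence in the first case $\Omega(\Phi)$ nodes lie at or above $L+1$, and in the second case $\Omega(\Phi)$ nodes lie at or below $L$. Rule (C1) applies at the latest when the carrier has visited the lower of the two sets and then the upper one. So the number $X$ of moves up to (C1) satisfies $\mathbb E[X]=O(n/\Phi)$.

Let $n_v$ be the number of nodes with $\hat x_i=v$ at the start of the round. At the time of (C1), $h=v$ is possible only if one of these $X$ moves reached such a node. This has probability at most $\mathbb E[X]\,n_v/(n-1)$. Given $h=v$, rule (C3) follows within $(n-1)/n_v$ moves on average. Summing over $v$, the round takes at most $(M+2)\mathbb E[X]=O(n/\Phi)$ moves on average. Each value of $\Phi$ occurs at most once, so the total is $O(n\log n)$ moves. ∎
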